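# Unstable Fixed Points in Modern Continuous Hopfield Networks: An Exact Criterion and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The update rule of a modern continuous Hopfield network is a softmax average of stored patterns with scaling factor $\beta$. Beise (2026) proved that, for sufficiently large $\beta$, it has an unstable fixed point near each face of the pattern polytope that satisfies a separation condition together with its facets. Uniqueness, position and a sharp bound on $\beta$ were left open. We replace the separation condition by a necessary and sufficient one, valid for arbitrary patterns, and determine all fixed points for large $\beta$ with their positions and indices. We then give an explicit threshold for the appearance of each fixed point and show that it is optimal in the worst case, up to an absolute constant. On simplicial faces uniqueness holds from the same threshold on. On other faces it can require exponentially large $\beta$. For generic patterns we also give one explicit threshold covering all faces away from the origin. For exponentially many random patterns we find the exact asymptotic threshold for mixtures of $k$ patterns.

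## 1. Introduction

Associative memories in the tradition of Hopfield (1982) store patterns as attractors of an iteration. In the model of Ramsauer et al. (2021), the iterated map is the **continuous Hopfield function**

$$
f(x)=W\,\mathcal S_\beta(W^Tx)=\sum_{i=1}^n p_i(x)\,w_i,\qquad p_i(x)=\frac{\exp(\beta\, w_i^Tx)}{\sum_{l=1}^n\exp(\beta\, w_l^Tx)}. \tag{1}
$$

The columns $w_1,\dots,w_n\in\mathbb R^d$ of $W$ are the patterns, and $\mathcal S_\beta$ is the scaled softmax function.

Ramsauer et al. (2021) obtain an attractive fixed point near each well separated pattern. For $W=I$, Tiňo (2009) describes all fixed points. When $\beta>n$ there are $2^n-1$ of them, of which only $n$ are attractive. Beise (2026) carries part of this picture over to distinct unit-length patterns. Suppose a set of at least two patterns is *convexly inner product separated* (CIPS), and so is every facet of its convex hull. His main theorem then gives an unstable fixed point near this hull for all sufficiently large $\beta$. The proof is a Poincaré–Miranda argument. Beise asks whether the fixed point is unique and where it lies, and he reports that his estimates demand a much larger $\beta$ than experiments do. Since then, Schimmenti and Ciarchi (2026) have derived stability and bifurcation criteria for given fixed points, and Villatoro (2026) has studied basins under time discretization.

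The closest geometric results concern other functions. For generic point charges of one sign and a sufficiently steep power-law potential, Gabrielov, Novikov and Shapiro (2007) match the equilibria with the *effective* cells of the Voronoi diagram. Their theorem is the model for our Theorem 3.1, and we borrow their word. Critical cells of power diagrams are studied by van Manen and Siersma (2005). The relative interior condition that we use for degenerate configurations corresponds to the criterion of Arnal (2024) for topological critical points of the distance to a finite set. For classical continuous networks, the analogous high-gain limit is treated by Vidyasagar (1993).

In this work we determine which faces carry a fixed point of (1), with no genericity assumption, and how large $\beta$ must be for this to happen. The second question takes most of our effort. Our method inverts the softmax average along a face, which turns the expanding directions into contracting ones and gives estimates independent of $d$.

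## 2. Main Result

We first fix notation and give an informal statement. Let $n\ge2$ and $[n]=\{1,\dots,n\}$. We assume $\|w_i\|\le1$. This loses nothing, because replacing $(W,\beta)$ by $(tW,\beta/t^2)$ only rescales $f$. Patterns may be repeated, and unit length is assumed only where stated. We write $\mathbb B(c,\rho)$ for a closed Euclidean ball and $\operatorname{ri}$ for the relative interior. For nonempty $J\subset[n]$ let

$$
F_J=\operatorname{cv}\{w_j:j\in J\},\qquad P=F_{[n]},\qquad A(x)=\{i: w_i^Tx=\max_l w_l^Tx\},
$$

where $\operatorname{cv}$ is the convex hull. The **centre** $c_J$ is the point of the affine hull of $F_J$ nearest to the origin. We call $J$ **simplicial** if the family $(w_j)_{j\in J}$ is affinely independent.

The Jacobian $Df(x)$ is $\beta$ times the covariance matrix of the patterns under the weights $p(x)$, so it is symmetric and positive semidefinite. A fixed point is **unstable** if $Df$ has an eigenvalue greater than $1$ there. It has **index** $\ell$ if $1$ is not an eigenvalue and exactly $\ell$ eigenvalues exceed $1$. Index $0$ implies asymptotic stability.

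**Definition 2.1.** A set $J$ is **critical** if $A(c)=J$ for some $c\in F_J$. It is **effective** if this holds for some $c\in\operatorname{ri}F_J$.

For such a $c$, averaging over $J$ gives $w_j^Tc=\|c\|^2$ for all $j\in J$. Hence $c=c_J$, and $F_J$ is a face of $P$, possibly $P$ itself. Effectiveness is therefore tested at a single point. To an effective $J$ we attach its size $k=|J|$ and its **gaps**

$$
\delta_i=\|c_J\|^2-w_i^Tc_J>0\quad(i\notin J),\qquad \delta=\min_{i\notin J}\delta_i .
$$

If $\dim F_J\ge1$, let $r\in(0,1]$ be the distance from $c_J$ to the relative boundary of $F_J$, and put

$$
T_J=\frac{\log k}{r^2}+\frac{\log k}{r\delta}+\frac1\delta\log\frac n\delta . \tag{2}
$$

For $J=[n]$ we set $\delta=\infty$ and omit the last two terms.

**Theorem 2.2 (Informal).**

1. For any patterns and all large $\beta$, the fixed points of $f$ correspond one-to-one to the effective sets. The fixed point of $J$ lies within $O(1/\beta)$ of $c_J$ and has index $\dim F_J$.
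2. For unit-length patterns and an effective $J$ with $\dim F_J\ge1$, an unstable fixed point near $c_J$ exists once $\beta\ge30\,T_J$. In the worst case there is none for $\beta\le T_J/33$.
3. If $J$ is simplicial, this fixed point is unique from the same threshold on. For general faces, uniqueness has the additional worst-case threshold $k^{\Theta(1/r)}$.
4. Almost every configuration of unit vectors has a positive margin $\gamma$ against perturbations of the inner products. Away from the origin, the list of fixed points is complete once $\beta\ge 50\gamma^{-1}\log(n/\gamma)$.

In our notation, $J$ is CIPS if $A(v)\subset J$ for *every* $v\in F_J$. The next lemma shows that Theorem 2.2 covers all cases of Beise's theorem.

**Lemma 2.3.** Let the patterns be distinct unit vectors. If $J$ and the vertex sets of all facets of $F_J$ are CIPS, then $J$ is effective.

**Remark 2.4.** The converse is far from true. For polynomially many random unit patterns, a typical set of $k$ patterns is effective up to $k\sim d/(2\log n)$, but it fails to be CIPS once $k\ge3\sqrt d$. See Section 4.

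## 3. Mathematical Formulation and Proofs

We need some more notation. Fix an effective set $J$ and write

$$
F=F_J,\quad c=c_J,\quad v_i=w_i-c,\quad V=\operatorname{span}\{v_j:j\in J\},\quad Q(\beta)=\frac1k\sum_{i\notin J}e^{-\beta\delta_i}.
$$

For $a\in V$ define weights on $J$, their mean and their covariance by

$$
\lambda_j(a)=\frac{e^{v_j^Ta}}{\sum_{l\in J}e^{v_l^Ta}},\qquad m(a)=\sum_{j\in J}\lambda_j(a)v_j,\qquad C(a)=\sum_{j\in J}\lambda_j(a)(v_j-m(a))(v_j-m(a))^T. \tag{3}
$$

The map $m$ is a diffeomorphism from $V$ onto $\operatorname{ri}(F-c)$ with derivative $C(a)|_V$; see the Appendix. We denote its inverse by $\theta$.

**Theorem 3.1 (All fixed points).** For any patterns there is a $\beta_0$ such that, for $\beta\ge\beta_0$, the fixed points of $f$ are exactly a family of distinct points $x_J(\beta)$, one for each effective set $J$. The point $x_J(\beta)$ has index $\dim F_J$. As $\beta\to\infty$,

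$$
x_J(\beta)=c_J+\frac{\theta(0)}\beta+O(\beta^{-2}),\qquad \operatorname{Dist}(x_J(\beta),F_J)=O(e^{-\beta\delta}).
$$

The expanding eigenvalues of $Df(x_J)$ are $\beta\sigma_i+O(1)$, where the $\sigma_i$ are the eigenvalues of $C(\theta(0))|_V$. The other eigenvalues are $O(\beta e^{-\beta\delta})$.

**Theorem 3.2 (Threshold for one face).** Let $J$ be effective with $\dim F_J\ge1$, and suppose that

$$
\frac{3\log k}{\beta r}\le\rho\le\frac r{10},\qquad 20\,\beta\,Q(\beta)\,e^{2\beta\rho}\le1. \tag{4}
$$

These conditions hold for $\rho=\min(r,\delta)/10$ whenever $\beta\ge30\,T_J$.

1. The ball $\mathbb B(c,\rho)$ contains a fixed point. Every fixed point in this ball is within $3\log k/(\beta r)$ of $c$, and it is unstable if the patterns have unit length.
2. If $J$ is simplicial, or if $\beta\ge k^{7/r}$, the ball contains exactly one fixed point, and its index is $\dim F_J$.

In the opposite direction, if $\rho<\delta/2$ and $Q(\beta)e^{-2\beta\rho}\ge1$ hold instead of (4), then $\mathbb B(c,\rho)$ contains no fixed point.

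**Theorem 3.3 (Optimality).**

1. Let $k\ge8$ be even, $n\ge2k$, $0<r\le1/8$ and $0<\delta\le1/2$. There are $n$ distinct unit vectors in $\mathbb R^4$ and an effective set $J$ with these parameters such that $\mathbb B(c_J,r/10)$ contains no fixed point for any $\beta\le T_J/33$.
2. Let $k\ge16$ be even. There are configurations of $n=k$ distinct unit vectors in $\mathbb R^3$, with $J=[n]$ effective and $r$ arbitrarily small, such that $\mathbb B(c_J,r/10)$ contains at least two fixed points whenever $30\,T_J\le\beta\le k^{1/(24r)}$.

To exclude further fixed points at an explicit $\beta$, we must also control sets that are almost critical. For $h\in\mathbb R^n$, call $J$ **$h$-critical** if there is an $x\in F_J$ for which $J$ is exactly the set of maximizers of $i\mapsto w_i^Tx+h_i$. The patterns have **margin** $\gamma\in(0,1]$ if, for all $h\in[0,\gamma]^n$ and all $J$ with $0\notin F_J$, the set $J$ is $h$-critical precisely when it is critical. Put

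$$
J(x)=\{i: w_i^Tx\ge\max_l w_l^Tx-\gamma/4\}.
$$

**Theorem 3.4 (Threshold for all faces).** Let the patterns have margin $\gamma$, and let $\beta\ge50\gamma^{-1}\log(n/\gamma)$. Every critical set $J$ with $0\notin F_J$ is simplicial and effective, and there is exactly one fixed point $x$ with $J(x)=J$. Its index is $|J|-1$. If $0\notin P$, there are no other fixed points. If $0\in P$, every other fixed point satisfies $\max_i w_i^Tx\le\gamma/4$.

Theorem 2.2 summarizes these four statements and Remark 3.6 below. Beise's theorem follows from Lemma 2.3 and Theorem 3.1. He locates his fixed point in a slightly shrunken copy of $F_J$, thickened by $\varepsilon$ in the orthogonal directions. If the shrinking factor is close to $1$, this set is a compact neighbourhood of $c_J$. For small $\varepsilon$ it contains the centre of no other effective set, since distinct faces have disjoint relative interiors. For large $\beta$ it therefore contains exactly one fixed point.

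**Corollary 3.5.** Let the patterns be distinct unit vectors.

1. For large $\beta$ there are exactly $n$ asymptotically stable fixed points and at least $n-1$ unstable ones.
2. Suppose $\sum_{j\ne i}|w_i^Tw_j|\le1/3$ for all $i$, and $\beta\ge400\,n\log(2n)$. Then $f$ has exactly $2^n-1$ fixed points, of which $\binom nk$ have index $k-1$.

Part 2 extends Tiňo's count to nearly orthogonal patterns. Its threshold is optimal up to a factor $O(\log n)$, because $\operatorname{tr}Df\le\beta$ rules out index $n-1$ when $\beta\le n-1$.

**Remark 3.6.**

1. For $d\ge2$, almost every configuration of unit vectors has a positive margin. This is proved after Theorem 3.4.
2. Suppose $P$ has positive dimension and $0\in\operatorname{ri}P$. Then $[n]$ is effective with centre $0$ and some radius $r_0$, and $\max_i w_i^Tx\ge r_0\|x\|$ on $P$. A margin can always be decreased, so we may take $\gamma\le2r_0^2/5$. The remaining fixed points in Theorem 3.4 then lie in $\mathbb B(0,r_0/10)$, where Theorem 3.2 applies.

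We now turn to the proofs and the two lemmas on which they rest.

**Proof (Lemma 2.3).** Let $c$ be the point of $F_J$ nearest to the origin, and let $F_I$, with $I\subset J$, be the face of $F_J$ that has $c$ in its relative interior. Then $w_j^Tc\ge\|c\|^2$ for $j\in J$, with equality for $j\in I$. Suppose $I\neq J$. The face $F_I$ is the intersection of the facets containing it, so the CIPS property of these facets gives $A(c)\subset I$. The largest inner product with $c$ is then $\|c\|^2$. This forces $J\subset A(c)\subset I$, a contradiction. Hence $I=J$. Since $A(c)\subset J$ and $w_j^Tc$ is constant on $J$, we get $A(c)=J$. ∎

For $z\in V$ let $\operatorname{osc}(z)=\max_{j,l\in J}(w_j-w_l)^Tz$. This is a norm on $V$. If $\dim F\ge1$, then $F-c$ contains the ball of radius $r$ in $V$, so

$$
\max_{j\in J}v_j^Tz\ge r\|z\|,\qquad 2r\|z\|\le\operatorname{osc}(z)\le2\|z\|. \tag{5}
$$

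Let $\sigma(\mu)$ be the smallest eigenvalue of $C(\theta(\mu))|_V$, with $\sigma=\infty$ if $V=\{0\}$.

**Lemma 3.7.** Let $\dim F\ge1$ and $\mu\in\operatorname{ri}(F-c)$.

1. If $\|\mu\|\le r/2$, then $\|\theta(\mu)\|\le2\log k/r$ and $\sigma(\mu)\ge2k^{-7/r}$.
2. If $J$ is simplicial, some point $\mu'$ of the relative boundary of $F-c$ satisfies $\operatorname{osc}(\mu'-\mu)\le2\sigma(\mu)$. In particular, $\sigma(\mu)\ge r^2/2$ when $\|\mu\|\le r/2$.

**Proof (Lemma 3.7).** Write $a=\theta(\mu)$, $\lambda_j=\lambda_j(a)$ and $\sigma=\sigma(\mu)$.

(1) The function $\psi(a)=\log\sum_{j\in J}e^{v_j^Ta}$ is convex with gradient $m$. By (5),

$$
\log k=\psi(0)\ge\psi(a)-a^T\mu\ge r\|a\|-\tfrac r2\|a\|,
$$

which is the first bound. It follows that $\lambda_j\ge e^{-2\|a\|}/k\ge k^{-1-4/r}$. For a unit vector $u\in V$, two of the numbers $v_j^Tu$ differ by at least $2r$. Their contributions to the variance give $u^TC(a)u\ge2r^2k^{-1-4/r}$. The second bound follows from $k^{-1/r}\le r\le1$.

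(2) Let $u\in V$ be a unit eigenvector for $\sigma$, and put $\xi_j=(v_j-\mu)^Tu$. Then $\sum_j\lambda_j\xi_j=0$ and $\sum_j\lambda_j\xi_jv_j=\sigma u$. The barycentric coordinates of $\mu+tu$ are therefore $\lambda_j(1+t\xi_j/\sigma)$. Choose $j_0$ with $|\xi_{j_0}|$ maximal and set $t=-\sigma/\xi_{j_0}$. All coordinates are then nonnegative and one vanishes. So $\mu'=\mu+tu$ is a boundary point, and $\operatorname{osc}(tu)\le2|t\xi_{j_0}|=2\sigma$. If $\|\mu\|\le r/2$, then $\|\mu'-\mu\|\ge r/2$, and (5) gives $2\sigma\ge r^2$. ∎

Next we separate the contribution of the face from that of the other patterns. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $V$ and $V^\perp$. Write $x=c+y/\beta$, $a=\Pi y$, and $q=\sum_{i\notin J}p_i(x)$. For $i\notin J$ and $j\in J$ we have $p_i/p_j=\exp(-\beta\delta_i+(w_i-w_j)^Ty)$. Summing gives

$$
Q(\beta)e^{-2\|y\|}\le\frac q{1-q}\le Q(\beta)e^{2\|y\|}. \tag{6}
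$$

The weights $p(x)$, conditioned on $J$, are $\lambda(a)$. Let $\Delta$ be the conditional mean of the patterns outside $J$ minus their conditional mean on $J$. Let $C'$ be the conditional covariance outside $J$. Then

$$
f(x)=c+m(a)+g(y),\qquad Df(x)=\beta\,(C(a)+Dg(y)),
$$

where $g=q\Delta$. By the law of total covariance, $Dg=q(C'-C(a))+q(1-q)\Delta\Delta^T$. If $J=[n]$, then $g=0$. Both covariances are positive semidefinite with norm at most $1$, and $\|\Delta\|\le2$. Thus

$$
\|g(y)\|\le2q,\qquad\|Dg(y)\|\le5q. \tag{7}
$$

**Lemma 3.8.** Let $K\subset\operatorname{ri}(F-c)$ be nonempty, compact and convex, and let

$$
X=\{c+\theta(\mu)/\beta+\nu:\ \mu\in K,\ \nu\in V^\perp,\ \|\nu\|\le1/\beta\}.
$$

Every fixed point with $q\le1/(2\beta)$ and $m(a)\in K$ lies in $X$. Assume that

- (i) $q\le1/(20\beta)$ on $X$;
- (ii) $\theta(\mu)/\beta+e\in K$ for all $\mu\in K$ and all $e\in V$ with $\|e\|\le1/(10\beta)$.

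Then $X$ contains a fixed point. This point is unique in $X$ and has index $\dim F$ if, in addition,

- (iii) $\sigma(\mu)\ge2/\beta$ for all $\mu\in K$.

**Proof (Lemma 3.8).** Use the coordinates $\mu=m(a)$ and $\nu=\Pi^\perp y/\beta$, so that $y=\theta(\mu)+\beta\nu$. The equation $f(x)=x$ is equivalent to

$$
\mu=\theta(\mu)/\beta-\Pi g(y),\qquad \nu=\Pi^\perp g(y). \tag{8}
$$

A fixed point thus has $\|\nu\|\le2q$, which proves the first assertion. Define

$$
\Phi(\mu+\nu)=\theta(\mu)/\beta+(\Pi^\perp-\Pi)\,g(\theta(\mu)+\beta\nu)
$$

on the compact convex set $\{\mu+\nu:\mu\in K,\ \nu\in V^\perp,\ \|\nu\|\le1/\beta\}$. By (7), (i) and (ii), $\Phi$ maps this set into itself. Brouwer's theorem gives a solution of (8).

Under (iii) we have $\|D\theta\|\le\beta/2$ on $K$. The map $\mu+\nu\mapsto\theta(\mu)+\beta\nu$ then has a block diagonal derivative of norm at most $\beta$. Since $\Pi^\perp-\Pi$ is an isometry, $\|D\Phi\|\le\frac12+5q\beta\le\frac34$, and the solution is unique. Finally, $\|Df(x)-\beta C(a)\|\le1/4$, where $\beta C(a)$ is at least $2$ on $V$ and vanishes on $V^\perp$. By Weyl's inequality, $Df(x)$ has $\dim F$ eigenvalues that are at least $7/4$, and the others are at most $1/4$. ∎

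**Proof (Theorem 3.2).** First let $\beta\ge30\,T_J$ and $\rho=\min(r,\delta)/10$. If $J\ne[n]$, then $\delta\le2\le n$, so all terms of (2) are nonnegative. The first condition in (4) follows. For the second, which is trivial if $J=[n]$, put $t=\beta\delta$. Then $t\ge30\log2>20$ and $n/\delta\le e^{t/30}$. Hence $20\beta Qe^{2\beta\rho}\le20\,t\,e^{t/30-4t/5}\le1$.

Now assume (4). It implies $\beta\ge30\log k/r^2$, and by (6) it implies $q\le1/(20\beta)$ on $\mathbb B(c,\rho)$. Take $K=\{\mu\in V:\|\mu\|\le r/2\}$. By Lemma 3.7, the points of $X$ satisfy

$$
\|y\|^2\le(2\log k/r)^2+1\le(3\log k/r)^2 .
$$

So $X\subset\mathbb B(c,3\log k/(\beta r))\subset\mathbb B(c,\rho)$, which gives (i). Condition (ii) holds because $\|\theta(\mu)\|/\beta\le r/15$ and $1/(10\beta)\le r/10$. Hence $X$ contains a fixed point. Conversely, a fixed point in $\mathbb B(c,\rho)$ has $\|m(a)\|\le\rho+2q\le r/2$, so it lies in $X$. Under either hypothesis of part 2, Lemma 3.7 gives (iii). This proves part 2.

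For the instability in part 1, let the patterns have unit length and put $\ell=\dim F$. All $v_j$ with $j\in J$ have the same length $R\ge r$. Let $u$ be uniformly distributed on the unit sphere of $V$. By (5) and the standard bound $\mathbb E\,e^{z^Tu}\le e^{\|z\|^2/(2\ell)}$,

$$
e^{sr}\le\sum_{j\in J}\mathbb E\,e^{s\,v_j^Tu}\le k\,e^{s^2R^2/(2\ell)}\qquad(s>0).
$$

The choice $s=\ell r/R^2$ gives $R^2/\ell\ge r^2/(2\log k)$. On $X$ we have $\operatorname{tr}C(a)=R^2-\|m(a)\|^2\ge3R^2/4$, and $C(a)$ has rank $\ell$. The largest eigenvalue of $Df$ is therefore at least $3\beta r^2/(8\log k)-1/4>1$.

For the last assertion, let $x\in\mathbb B(c,\rho)$ be a fixed point. Then (6) gives $q\ge1/2$, and

$$
\rho\ge c^T(c-x)=\sum_{i\notin J}p_i(x)\delta_i\ge\delta/2,
$$

a contradiction. ∎

**Proof (Theorem 3.1).** Let $J$ be effective. For large $\beta$, some ball around $c_J$ of radius independent of $\beta$ contains exactly one fixed point $x_J(\beta)$, and its index is $\dim F_J$. For $\dim F_J\ge1$ this is Theorem 3.2. For $\dim F_J=0$ it follows from (6) and Lemma 3.8, with $K=\{0\}$ and radius $\min(1,\delta)/10$.

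In both cases $y$ stays bounded as $\beta\to\infty$, so $q=O(e^{-\beta\delta})$. Equation (8) gives $\mu=O(1/\beta)$ and $\nu=O(e^{-\beta\delta})$. Hence $a=\theta(0)+O(1/\beta)$. The expansions follow from $x=c+a/\beta+\nu$ and $Df=\beta C(a)+O(\beta q)$. Different effective sets have different centres, so the points $x_J(\beta)$ are eventually distinct.

It remains to exclude other fixed points. Consider any sequence of fixed points $x$ with $\beta\to\infty$; we suppress the sequence index. As $x\in P$, we may pass to a subsequence with $x\to c$ and $p(x)\to p^*$. Put $J=A(c)$. It suffices to show that $c\in\operatorname{ri}F_J$, for then $x=x_J(\beta)$ eventually.

For some $\varepsilon>0$, the mass outside $J$ eventually satisfies $q\le ne^{-\varepsilon\beta}$. So $p^*$ is supported on $J$, and $c=\sum_jp_j^*w_j\in F_J$. Let $F'$ be the face of $F_J$ with $c\in\operatorname{ri}F'$, and let $I=\{j\in J:w_j\in F'\}$. Then $p^*$ is supported on $I$. Suppose that $I\ne J$.

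Put $v_i=w_i-c$ and $U=\operatorname{span}\{v_l:l\in I\}$. Write $\beta(x-c)=a+b$ with $a\in U$ and $b\perp U$. The weights $p(x)$ conditioned on $I$ are proportional to $e^{v_l^Ta}$, and the mean of the $v_l$ under them tends to $0\in\operatorname{ri}(F'-c)$. By the Appendix, applied to $I$, the vector $a$ converges. In particular $p_l^*>0$ for $l\in I$. For $j\in J\setminus I$ and $l\in I$,

$$
p_j/p_l=\exp\big((v_j-v_l)^Ta+v_j^Tb\big)\to0 .
$$

Hence $v_j^Tb\le-1$ eventually, for all $j\in J\setminus I$. Take the inner product of the fixed point equation $x-c=\sum_ip_iv_i$ with $b$. Since $\|b\|\le2\beta$, we get

$$
0\le\frac{\|b\|^2}\beta\le-\sum_{j\in J\setminus I}p_j+4\beta ne^{-\varepsilon\beta}.
$$

But $p_j\ge p_l\,e^{-2\beta\|x-c\|}=e^{-o(\beta)}$ for $j\in J\setminus I$. This contradiction shows that $I=J$. ∎

**Proof (Theorem 3.3).** We first construct examples with repeated patterns and then separate the copies.

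(1) Write $k=2N+2$, $M=n-k$ and $s=(1/2-r^2)^{1/2}$. Then $N\ge3$ and $\log k\le2\log N$. Let $J$ consist of

$$
(\pm s,\,r,\,0,\,1/\sqrt2)\ \ (N\text{ copies each}),\qquad(\pm s,\,-r,\,0,\,1/\sqrt2)\ \ (\text{one copy each}).
$$

Add $M$ copies of $w_*=(0,-\frac12,t,\frac1{\sqrt2}-\sqrt2\,\delta)$, where $t\ge1/2$ is chosen to give unit length. Then $J$ is effective with centre $c=e_4/\sqrt2$, radius $r$ and gap $\delta$.

Suppose $c+z$ is a fixed point for some $\beta\ge0$, with $\|z\|\le r/10$. Put $u_1=\beta sz_1$ and $u_2=\beta rz_2+\frac12\log N$. The fixed point equations are

$$
z_1=(1-q)s\tanh u_1,\quad z_2=(1-q)r\tanh u_2-\tfrac q2,\quad z_3=qt,\quad z_4=-\sqrt2\,\delta q .
$$

The third gives $q\le r/5\le1/40$. The first two then give $|\tanh u_1|,|\tanh u_2|\le1/4$. Since $\operatorname{artanh}\frac14<\frac14\log3$, we obtain

$$
-\beta rz_2\ge\tfrac14\log N,\qquad\text{and hence}\qquad\beta\ge\frac{5\log N}{2r^2}>175. \tag{9}
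$$

Moreover,

$$
\sum_{j\in J}e^{\beta v_j^Tz}=4\sqrt N\cosh u_1\cosh u_2\le5\sqrt N,\qquad (w_*-c)^Tz\ge-\frac{z_2}2+\frac q4 .
$$

Using (9), $r\le1/8$ and the inequality $e^\tau\ge e\tau$, we find

$$
\frac q{1-q}\ge\frac M{5\sqrt N}\,N^{1/(8r)}e^{\beta q/4-\beta\delta}\ge\frac{e\,\beta qM}{20}\,N^{1/(16r)}e^{-\beta\delta}.
$$

Dividing by $q>0$ gives $e^{\beta\delta}\ge\frac18\beta MN^{1/(16r)}$. The right side exceeds $e$, so $\beta\ge1/\delta$. Now $\beta/8\ge\sqrt\beta\ge\delta^{-1/2}$ and $M\ge\sqrt n$, and therefore

$$
\beta\delta\ge\frac12\log\frac n\delta+\frac{\log k}{32r}.
$$

Together with (9), this yields $T_J\le\frac45\beta+32\beta<33\beta$.

Thus $f(x)-x$ has no zero on the compact set of pairs $(\beta,x)\in[0,T_J/33]\times\mathbb B(c,r/10)$. This persists under small perturbations of the patterns. Keep one copy of each face pattern in place and move the other copies slightly along their common circle. Separate the copies of $w_*$ on the unit sphere without changing their last coordinate. The patterns become distinct, while $c$, $r$ and $\delta$ are unchanged.

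(2) Write $k=2N+4$, so that $N\ge6$ and $k\le N^2$. For $0<\varepsilon\le1/8$ and $s=(1-\varepsilon^2)^{1/2}$, take

$$
(\pm s,\varepsilon,0)\ \ (N\text{ copies each}),\qquad(\pm s,-\varepsilon,0),\qquad(0,1,\pm1)/\sqrt2 .
$$

The polytope $P$ contains the six points $\pm\frac\varepsilon2e_i$ and lies in $\{x_2\ge-\varepsilon\}$. So $[n]$ is effective with centre $0$ and $\varepsilon/4\le r\le\varepsilon$. The stated range of $\beta$ implies $30\log k/r^2\le\beta\le N^{1/(3\varepsilon)}$.

By symmetry, $f$ maps the second coordinate axis into itself. At the point $x=-\tau\frac{\log N}{\beta\varepsilon}e_2$, the three groups of patterns have unnormalized total weights

$$
2N^{1-\tau},\qquad 2N^\tau,\qquad 2N^{-\tau/(\sqrt2\varepsilon)}.
$$

For $\tau=1/2$ this gives $f_2(x)>0>x_2$. For $\tau=1$ the third weight is at most $2\varepsilon$, and so

$$
f_2(x)\le-\varepsilon\frac{N-2}{N+2}\le-\frac\varepsilon2<-\frac r{30}\le x_2 .
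$$

Hence there is a fixed point $x^*$ with $\tau\in(1/2,1)$ and $\|x^*\|\le r/30$. It satisfies

$$
e_3^TDf(x^*)e_3\le\tfrac\beta2N^{-1/(2\sqrt2\varepsilon)}\le\tfrac12 .
$$

Now consider the energy $E(x)=\frac12\|x\|^2-\beta^{-1}\log\sum_ie^{\beta w_i^Tx}$, whose gradient is $x-f(x)$. On the sphere $\|x\|=r/10$, (5) gives

$$
E(x)\le\frac{r^2}{200}-\frac{r^2}{10}<-\frac{\log k}\beta=E(0).
$$

So $E$ attains its maximum over $\mathbb B(0,r/10)$ in the interior. The maximizer is a fixed point at which all eigenvalues of $Df$ are at least $1$, so it differs from $x^*$.

Finally, keep one pair of the repeated patterns in place. Move the other pairs slightly along the unit circle in $\{x_3=0\}$, preserving the symmetry $x_1\mapsto-x_1$. The axis remains invariant, and $\varepsilon/4\le r\le\varepsilon$ still holds. Since $\beta$ ranges over a compact interval, the sign change on the axis and the inequality $e_3^TDf\,e_3<1$ for $\tau\in[1/2,1]$ persist. The energy argument is unchanged. ∎

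**Proof (Theorem 3.4).** Put $t=\beta\gamma$. Then $t\ge50\log(n/\gamma)>34$, so $20\beta ne^{-t/4}\le20\,t\,e^{t/50-t/4}\le1$. Also $\log(8/\gamma)\le3\log(n/\gamma)$. Thus

$$
ne^{-\beta\gamma/4}\le\frac1{20\beta},\qquad\log\frac8\gamma+\frac15\le\frac{\beta\gamma}4. \tag{10}
$$

In Steps 1–3, $J$ is a critical set with $0\notin F_J$ and centre $c$.

*Step 1: $J$ is simplicial and effective.* Suppose $c\in F_I$ for some $I\subsetneq J$. Then $c_I=c$, and $I$ is $h$-critical for $h=\gamma\mathbf 1_I$. By the margin property $I$ is critical, so $I=A(c)=J$, a contradiction. The claim now follows from Carathéodory's theorem.

*Step 2: consequences of the margin.* We claim that every $z\in V$ with $\operatorname{osc}(z)\le\gamma$ satisfies

$$
c+z\in F,\qquad w_i^T(c+z)+\gamma<\max_{j\in J}w_j^T(c+z)\quad(i\notin J). \tag{11}
$$

Set $h_j=\max_{l\in J}w_l^Tz-w_j^Tz$ on $J$, and $h_i=\gamma$ outside $J$. Then $J$ is $h$-critical, with some point $x\in F$. Since $w_j^Tx+h_j$ is constant on $J$, the vector $x-c-z\in V$ is orthogonal to $V$. So $x=c+z$, and (11) follows.

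*Step 3: the fixed point of $J$.* Take $K=\{\mu\in V:\operatorname{osc}(\mu)\le\gamma/2\}$. By (11), $F-c$ contains the ball in $V$ of radius $\gamma/4$ around each $\mu\in K$. The altitudes of the simplex $F$ are at most $2$, so the barycentric coordinates $\lambda_j$ of $\mu$ are at least $\gamma/8$. Therefore

$$
\operatorname{osc}(\theta(\mu))=\log\frac{\max_j\lambda_j}{\min_j\lambda_j}\le\log\frac8\gamma .
$$

With (10), this gives condition (ii) of Lemma 3.8, and also $\operatorname{osc}(\theta(\mu)/\beta)\le\gamma/4$.

Apply (11) to $z=\theta(\mu)/\beta$. At every point of $X$, each inner product $w_i^Tx$ with $i\notin J$ is below the maximum by at least $\gamma-2/\beta>\gamma/4$. Those with index in $J$ are within $\gamma/4$ of the maximum. Hence $J(x)=J$ on $X$, and (10) gives (i).

By (11), the relative boundary points of $F-c$ have $\operatorname{osc}\ge\gamma$. Lemma 3.7(2) then gives $\sigma(\mu)\ge\gamma/4\ge2/\beta$ on $K$, which is (iii). So $X$ contains exactly one fixed point, and its index is $|J|-1$.

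*Step 4: completeness.* Let $x$ be any fixed point and put $J=J(x)$. If $0\in F_J$, then $0\in P$, and averaging the inequalities that define $J(x)$ gives $\max_iw_i^Tx\le\gamma/4$.

Assume $0\notin F_J$. By (10), the mass outside $J$ is $q\le1/(20\beta)$, so $4q\le\gamma/4$. Let $x'\in F_J$ be the mean of the patterns under $p(x)$ conditioned on $J$. Then $\|x-x'\|\le2q$. With $L=\max_{j\in J}w_j^Tx'$ we get

$$
L-w_j^Tx'\le\gamma/2\quad(j\in J),\qquad w_i^Tx'\le L+\gamma/4\quad(i\notin J).
$$

Thus $J$ is $h$-critical for $h_j=\gamma/2+L-w_j^Tx'$ on $J$ and $h_i=0$ elsewhere. By the margin property it is critical. Furthermore $m(a)=x'-c_J\in K$. Lemma 3.8 places $x$ in $X$, so $x$ is the fixed point found in Step 3. ∎

**Proof (Remark 3.6(1)).** For almost every configuration, $w_i^Tc_I\ne\|c_I\|^2$ whenever $i\notin I$ and $c_I\ne0$, because a hyperplane meets the sphere in a null set. In that case the centre of a critical set $J$ with $0\notin F_J$ lies in no $F_I$ with $I\subsetneq J$. So $J$ is simplicial and effective. The point of its affine hull at which the numbers $w_j^Tx+h_j$, $j\in J$, agree depends continuously on $h$. Hence $J$ is $h$-critical for all small $h$.

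Conversely, let $0\notin F_J$, and let $J$ be $h$-critical along a sequence $h\to0$. A limit $c\in F_J$ of the corresponding points satisfies $J\subset A(c)$. Then $A(c)$ is critical with centre $c\ne0$, and the first paragraph forces $J=A(c)$. As there are finitely many sets $J$, some margin $\gamma>0$ exists. ∎

**Proof (Corollary 3.5).** (1) For unit vectors, $A(x)$ is the set of patterns nearest to $x$. So every singleton is effective. Let $\{i,j\}$ be an edge of a Euclidean minimum spanning tree of the patterns. A third pattern in the closed ball with diameter $[w_i,w_j]$ would be closer than $\|w_i-w_j\|$ to both endpoints, and the tree could be shortened. Hence all $n-1$ edges are effective. Now apply Theorem 3.1.

(2) The Gram matrix is strictly diagonally dominant, so $0\notin P$. By Theorem 3.4, it suffices to show that every nonempty $J$ is $h$-critical for all $h\in[0,1/(4n)]^n$. Write the Gram matrix of $J$ as $I+H$, where $\|H\|_{\infty\to\infty}\le1/3$. For $t\ge2/(3n)$ we have $0\le h_i/t\le3/8$. So $u(t)=(I+H)^{-1}(\mathbf 1-h_J/t)$ satisfies $\|u\|_\infty\le3/2$ and $u_j\ge1-\frac38-\frac12=\frac18$.

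The continuous function $t\sum_ju_j(t)$ is at most $1$ at $t=2/(3n)$ and tends to infinity. Choose $t$ at which it equals $1$, and let $x=t\sum_{j\in J}u_jw_j\in F_J$. Then $w_j^Tx+h_j=t$ on $J$, while $w_i^Tx+h_i\le t/2+3t/8<t$ outside $J$. ∎

## 4. Quantitative Considerations

We now examine how often our condition holds for random patterns, and which $\beta$ is needed there. Beise (2026) studies the corresponding questions for CIPS by sampling. In the following model they can be answered analytically.

Let the patterns be independent and uniform on the unit sphere of $\mathbb R^d$. Let $J=[k]$, where $2\le k=o(d)$ and $n\ge2k$. By "w.h.p." we mean with probability tending to $1$ as $d\to\infty$. Put $\alpha_k=\frac12\log\frac k{k-1}$.

**Theorem 4.1.**

1. Fix $\varepsilon>0$. If $\log n\le(1-\varepsilon)\alpha_kd$, then w.h.p. $J$ is effective. If $\log n\ge(1+\varepsilon)\alpha_kd$, then w.h.p. it is not.
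2. If $k\ge3\sqrt d$, then w.h.p. $J$ is not CIPS.
3. Fix $k$, $0<\alpha<\alpha_k$ and $\zeta>0$. Let $n=\lfloor e^{\alpha d}\rfloor$, $\beta=\zeta d$, $t_\alpha=(1-e^{-2\alpha})^{1/2}$, and
$$
\zeta_k(\alpha)=\max_{0\le t\le t_\alpha}\frac{\alpha+\frac12\log(1-t^2)}{1/k-t/\sqrt k}.
$$
For every sufficiently small fixed $\rho>0$, the following holds w.h.p. If $\zeta>\zeta_k(\alpha)$, then $\mathbb B(c_J,\rho)$ contains exactly one fixed point, and its index is $k-1$. If $\zeta<\zeta_k(\alpha)$, it contains none.

The evaluation of $Q(\beta)$ in part 3 is the random energy model computation that Lucibello and Mézard (2024) use for the retrieval of a single pattern. Theorem 3.2 lets us apply it to unstable mixtures.

**Proof (Theorem 4.1).** We use two standard facts. First, the Gram matrix $G$ of $J$ satisfies $\|G-I\|\to0$ in probability. This follows from Vershynin (2018, Theorem 4.6.1) by normalizing the columns of a Gaussian matrix. In particular,

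$$
\|c_J\|^2=(\mathbf 1^TG^{-1}\mathbf 1)^{-1}=(1+o(1))/k\quad\text{w.h.p.}
$$

Second, for a fixed unit vector $u$, the density of $w_i^Tu$ is $(1-t^2)^{(d-3)/2}$ times a constant of order $\sqrt d$. Hence

$$
\mathbb P(w_i^Tu\ge t)=(1-t^2)^{(1+o(1))d/2}\qquad\text{if }t\sqrt d\to\infty\text{ and }\limsup t<1. \tag{12}
$$

(1) Let $j\in J$ and $I=J\setminus\{j\}$, and let $\lambda_j$ be the $j$-th barycentric coordinate of $c_J$. Expanding the identity $c_I^Tc_J=\|c_J\|^2$ gives

$$
\lambda_j\big(\|c_I\|^2-w_j^Tc_I\big)=\|c_I\|^2-\|c_J\|^2\ge0 .
$$

If the bracket is positive, then $c_I\ne c_J$, and so $\lambda_j>0$. Thus $J$ is effective provided that $w_i^Tc_{J\setminus\{i\}}<\|c_{J\setminus\{i\}}\|^2$ for every $i\in[n]$. Here $w_i$ is independent of $c_{J\setminus\{i\}}$, and $\|c_{J\setminus\{i\}}\|\ge\|c_J\|$. By (12), the probability that one of these inequalities fails is at most $o(1)+ne^{-(1+o(1))\alpha_kd}$. This proves the first claim, since $\alpha_kd\to\infty$.

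For the second claim, condition on $w_1,\dots,w_k$. Each of the $n-k\ge n/2$ other patterns independently satisfies $w_i^Tc_J\ge\|c_J\|^2$ with probability $e^{-(1+o(1))\alpha_kd}$. W.h.p. at least one of them does.

(2) Let $S$ be the sum of those $w_l$, $l\in J$, that have positive inner product with $w_{k+1}$. By Chebyshev's inequality, $w_{k+1}^TS=(1+o(1))k/\sqrt{2\pi d}$ w.h.p. For $j\in J$, let $S_j$ be the same sum with the index $j$ left out. It is independent of $w_j$, and $\|S_j\|^2\le k\|G\|$. By (12) and a union bound, w.h.p.

$$
w_j^TS\le1+w_j^TS_j\le1+4\sqrt{k\log d/d}=1+o(k/\sqrt d)\qquad\text{for all }j\in J.
$$

Since $3>\sqrt{2\pi}$, this is smaller than $w_{k+1}^TS$. A positive multiple of $S$ lies in $F_J$, so $J$ is not CIPS.

(3) By part 1, $J$ is w.h.p. simplicial and effective. Since $G\to I$, we have $r\to1/\sqrt{k(k-1)}$ in probability. Condition on $w_1,\dots,w_k$. For fixed $t\in[0,1)$, the number of $i>k$ with $w_i^Tc_J\ge t\|c_J\|$ is binomial with mean $\exp\big(d[\alpha+\frac12\log(1-t^2)+o(1)]\big)$. W.h.p. it is zero if $t>t_\alpha$, and within a factor $2$ of its mean if $t<t_\alpha$. We apply this on arbitrarily fine finite grids, and bound negative inner products by zero. This gives, in probability, $\delta\to1/k-t_\alpha/\sqrt k>0$ and

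$$
\frac1d\log Q(\zeta d)\to\varphi:=\max_{0\le t\le t_\alpha}\Big[\alpha+\tfrac12\log(1-t^2)-\zeta\Big(\frac1k-\frac t{\sqrt k}\Big)\Big].
$$

The sign of $\varphi$ is that of $\zeta_k(\alpha)-\zeta$. Choose $\rho$ smaller than $|\varphi|/(2\zeta)$ and than the limits of $r/10$ and $\delta/2$. If $\varphi<0$, then (4) holds w.h.p. If $\varphi>0$, then $Q(\beta)e^{-2\beta\rho}\ge1$ w.h.p. Theorem 3.2 completes the proof in both cases. ∎

## 5. Conclusion

For large $\beta$, a face of the pattern polytope carries a fixed point of the continuous Hopfield function exactly when it is effective. That fixed point is unique, and its index is the dimension of the face. This removes the CIPS hypothesis from the theorem of Beise (2026) and answers his questions on uniqueness and position.

The quantity $T_J$ in (2) is, up to an absolute constant, the worst-case threshold at which the fixed point appears. It is also sufficient for uniqueness on simplicial faces, whereas other faces can carry several fixed points up to $\beta=k^{\Theta(1/r)}$. Particular configurations can need less than $T_J$, as Corollary 3.5 shows.

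Two questions remain. For configurations without a positive margin, the value $\beta_0$ in Theorem 3.1 comes from compactness, and we have no explicit bound for it. We also do not know whether the logarithm in Corollary 3.5(2) can be removed.

## Appendix. The Mean Map of the Softmax Weights

We recall a classical fact on exponential families; see Wainwright and Jordan (2008, Section 3). Let $I\subset[n]$ be nonempty and $c\in\operatorname{ri}F_I$. Put $v_j=w_j-c$ and $V=\operatorname{span}\{v_j:j\in I\}$. Define $m$ and $C$ as in (3), with $I$ in place of $J$.

**Theorem A.1.** The map $m$ is a smooth diffeomorphism from $V$ onto $\operatorname{ri}(F_I-c)$, and $Dm(a)=C(a)|_V$.

**Proof.** The case $V=\{0\}$ is trivial. Otherwise, the function $\psi(a)=\log\sum_{j\in I}e^{v_j^Ta}$ on $V$ has gradient $m(a)$ and Hessian $C(a)|_V$. All weights are positive and the $v_j$ affinely span $V$. So the Hessian is positive definite and $m(a)\in\operatorname{ri}(F_I-c)$.

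Let $\mu\in\operatorname{ri}(F_I-c)$ have distance $\varepsilon>0$ from the relative boundary. Then

$$
\psi(a)-\mu^Ta\ge\max_{j\in I}(v_j-\mu)^Ta\ge\varepsilon\|a\|.
$$

The strictly convex function on the left therefore has exactly one critical point. Hence $m$ is bijective, and its inverse is smooth by the inverse function theorem. ∎
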